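\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}
\title{Lower Bounds on Feedback Gain for Learning Control\\ with Bounded Inputs and Rough Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-parametric learning control designs learn the uncertainty along the desired trajectory and dominate the rest by a robust action. Under a H\"older uncertainty bound, that action has infinite gain. This paper asks whether another learning law could do without it. A fully actuated error model of dimension $n$ is considered, with a bounded, iteration-invariant uncertainty that is $\alpha$-H\"older in the state. For $\alpha<(n-1)/(2n)$, one uncertainty is constructed under which every causal controller with Lipschitz gain $K$ and amplitude $M$, even one that knows the plant, has a closed-loop solution with error at least a constant times $(1+K+M)^{-1/(1-\alpha)}$. For fixed, sufficiently large $M$, this order in $K$ is attained by a fully-saturated law with a dead-zone fractional barrier function. For $\alpha>1/2$, a randomized learning law with fixed gain and amplitude keeps the error constraint and drives the error to zero almost surely. Thus $1/2$ is the threshold for exact learning with bounded gain and amplitude in all dimensions at once. For a given $n$, the exponents from $(n-1)/(2n)$ to $1/2$ remain open.
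\end{abstract}

\section{Introduction}

Iterative learning control (ILC) uses the repetition of a task to remove tracking errors caused by repeated uncertainty. In the desired compensation approach \cite{sadegh90}, the uncertainty is split into its value along the desired trajectory and a remainder that vanishes with the error. The first part is a function of time, and can be learnt by a fully-saturated algorithm \cite{sun06}. The second is dominated by a signum-type action \cite{xu14,li16}. Barrier Lyapunov functions (BLFs) add an error constraint in every trial \cite{xu13}.

Sun \cite{sun23} combined these tools with fractional BLFs, without any Lipschitz assumption on the remainder. The signum-type action gives exact convergence there. A smoothed action is proposed to avoid chattering, and for it only a residual error is claimed. This leaves open whether the loss is due to the particular design. The remainder is the same function of state and time in every trial, so a better law might learn it too, or might average it out by dither \cite{zames76}.

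The theory of regularization by noise bears on this question. A suitable random perturbation restores uniqueness for differential equations with H\"older drift \cite{cg16}, and a perturbation with a continuous derivative suffices when the exponent exceeds $1/2$ \cite{ger23,gg25}. The closest negative result is due to Hess-Childs and Rowan \cite[Corollary 1.10]{hr26}. For each exponent below $1/2$, they construct a random planar field for which any fixed, sufficiently regular perturbation almost surely leaves the solution non-unique. The exceptional set of fields may depend on the perturbation. Their result therefore does not cover learning, which chooses the input from information about the field, and it does not treat feedback. We are not aware of a lower bound in this setting that covers all learning laws.

In this paper we consider fully actuated models of dimension $n$, with $\alpha$-H\"older uncertainties and bounded inputs. The contributions are:
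i) for $\alpha<(n-1)/(2n)$, a single uncertainty for which no bounded input, and no bounded Lipschitz feedback, restores uniqueness;
ii) in the same range, the exact order $K^{-1/(1-\alpha)}$ of the least worst-case asymptotic error over all learning laws of gain $K$ and fixed, sufficiently large amplitude; and
iii) for $\alpha>1/2$, a randomized error-constraint learning law of fixed gain whose error tends to zero almost surely.
The main work is the lower bound. Like \cite{hr26}, it uses random fields at successive scales with central-limit scaling. To handle all inputs at once, we count the places at which an input can spoil the field, and pass trajectories through the remaining places.

\section{Robust Action Revisited}

We write $\|\cdot\|$ for the Euclidean norm, $\|e\|_t=\max_{0\le s\le t}\|e(s)\|$, and $\sat_r$ for the projection onto the ball of radius $r$ about the origin. The error model in trial $k$ is
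\begin{equation}\label{model}
\dot e_k=Ae_k+u_k+w(e_k,t),\qquad e_k(0)=0,
\end{equation}
where $t\in[0,T]$, $e_k,u_k\in\R^n$, and $A+A^T\le0$. Fix $L>0$. For $0<\alpha<1$, let $\mathcal W_\alpha$ be the set of continuous $w:\R^n\times[0,T]\to\R^n$ with
\begin{equation}\label{class}
\|w(x,t)\|\le L,\quad \|w(x,t)-w(y,t)\|\le L\|x-y\|^\alpha .
\end{equation}
Model \eqref{model} has the form of error model II of \cite{sun23}, with identity input matrix. The part to be learnt is $\theta(t)=w(0,t)$, and the remainder is bounded by $\rho=L\|e\|^\alpha$.

The two robust actions of \cite{sun23} are $\rho z/\|z\|$ and $\rho^2z/(\rho\|z\|+\epsilon)$, where $z$ is the gradient of the BLF. The first is not Lipschitz at $e=0$. The second is Lipschitz on compact subsets of the barrier region. We keep only this distinction and the bound on the input.

\begin{definition}
A \emph{controller of gain $K$ and amplitude $M$} assigns to each continuous path $e$ a measurable input $U[e]$ such that, for all $e,e',t$,
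\[
\|U[e](t)\|\le M,\quad \|U[e](t)-U[e'](t)\|\le K\|e-e'\|_t .
\]
A \emph{learning law of gain $K$ and amplitude $M$} selects such a controller before each trial, by any rule based on the earlier trials and on random numbers.
\end{definition}

Feedforward terms, dither and dynamic feedback are all allowed. By Schauder's theorem, closed-loop solutions exist, and every solution on an initial interval extends to $[0,T]$. They satisfy $\|e\|_T\le(M+L)T$. They need not be unique. As in a Lyapunov analysis, a performance guarantee must hold for all of them.

\section{Uncertainties That Split Every Trajectory}

In this section $n\ge2$. We write $|x|$ for the maximum norm, $x^{(i)}$ for the coordinates, and $\iota_i$ for the unit coordinate vectors. The building block is a scalar function that, in $N$ time steps, turns an offset of order one into a displacement of order $\sqrt N$.

Fix $\beta\in(0,1/4)$. For an integer $N$, let $\mathcal Z_N$ be the set of paths $\zeta:[0,N]\to\R^n$ with
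\begin{equation}\label{test}
|\zeta(0)|\le5,\qquad |\zeta(s)-\zeta(s')|\le\Big(\frac{|s-s'|}{N}\Big)^{1/2+\beta}.
\end{equation}
Given a scalar function $W$, a curve $c$, a point $p\in\Z^n$ and $\zeta\in\mathcal Z_N$, put
\[
J(s)=\int_0^s W\big(c(s')+p+\zeta(s'),s'\big)\,ds' .
\]

\begin{definition}
For a given $\lambda>0$, the point $p$ is \emph{good} for $c$ if, for all $\zeta\in\mathcal Z_N$ and all $s,s'$,
\begin{align}
|J(N)-\lambda\sqrt N\,\zeta^{(1)}(0)|&\le4\lambda\sqrt N,\label{gooda}\\
|J(s)-J(s')|&\le N^\beta|s-s'|^{1/2+\beta}.\label{goodb}
\end{align}
It is \emph{blocked} if none of the lattice points $p+i\iota_1$, $0\le i\le N^\beta$, is good.
\end{definition}

\begin{lemma}\label{lem.block}
There are $\lambda,C_0>0$, depending only on $n$ and $\beta$, such that for every large $N$ there is a continuous $W:\R^n\times[0,N]\to[-2,2]$ with these properties. It vanishes at $s=0$ and $s=N$. In $x$, it is $C_0$-Lipschitz and $N^3$-periodic in each coordinate. For \emph{every} curve with $|c(s)-c(s')|\le|s-s'|$, at most $N^{1+2\beta}$ points, counted modulo $N^3$, are blocked.
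\end{lemma}

\begin{IEEEproof}
Constants $C$ depend only on $n$ and $\beta$. We use two standard facts.

(F1) A family of functions on a fixed cube in $\R^d$, bounded in the H\"older norm of order $a>0$, is covered by $\exp(O(\varepsilon^{-d/a}))$ sets of uniform diameter $\varepsilon$ \cite{kt59}.

(F2) Suppose the increments of a process have sub-Gaussian norm at most $\Gamma$ times the distance of the indices. Then, with probability at least $1-2\exp(-u^2)$, its oscillation is at most $C\Gamma(\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+uD)$. Here $\mathcal N$ is the covering number and $D$ the diameter of the index set \cite[Theorem 8.1.6]{ver18}.

Take a smooth $\psi\ge0$, supported in $|x|\le1$, with $\sum_{q\in\Z^n}\psi(x-q)=1$. Let $\chi(s)=2\sin^2\pi s$. For $m=0,\dots,N-1$ and $s\in[m,m+1]$, set
\[
W(x,s)=\chi(s)\sum_{q\in\Z^n}\xi_{m,q}\,\psi(x-q).
\]
The $\xi_{m,q}$ are independent uniform signs, indexed by $m$ and by $q$ modulo $N^3$. Denote their law by $\mathbb P$. All properties except the last hold for any coefficients in $[-1,1]$.

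\emph{Step 1: one curve and one point.}
Fix $c$ and $p$. The integrals $J$ involve only the signs with $|q-c(m)-p|\le8$, of which there are at most $17^nN$. For $\sqrt N\ge8\lambda$, let $\mathbb Q$ be the product law that changes the means of these signs to
\[
\mathbb E_{\mathbb Q}\,\xi_{m,q}=\lambda N^{-1/2}\big(q-c(m)-p\big)^{(1)} .
\]
If $s\in[m,m+1]$ and $\psi(c(s)+p+\zeta(s)-q)\ne0$, then $|q-c(m)-p-\zeta(0)|\le3$. Since $\chi$ has mean one,
\begin{equation}\label{mean}
\Big|\mathbb E_{\mathbb Q}[J(m+1)-J(m)]-\frac{\lambda\zeta^{(1)}(0)}{\sqrt N}\Big|\le\frac{3\lambda}{\sqrt N}.
\end{equation}

Let $X_m(\zeta)$ be $J(m+1)-J(m)$ minus its $\mathbb Q$-mean. These random functions are independent, bounded by $4$, and $2C_0$-Lipschitz in the uniform distance on $\mathcal Z_N$. By Hoeffding's inequality, a sum of $h$ of them satisfies (F2) with $\Gamma=C\sqrt h$, and its value at $\zeta=0$ has sub-Gaussian norm at most $C\sqrt h$. After rescaling time, (F1) bounds the entropy integral of $\mathcal Z_N$ independently of $N$, because $1/2+\beta>1/2$. Hence, for $u\ge1$,
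\[
\mathbb Q\Big(\sup_\zeta\Big|\sum X_m(\zeta)\Big|>C_1u\sqrt h\Big)\le2\exp(-u^2),
\]
with $C_1$ independent of $\lambda$ and $N$. Choose $\lambda=4C_1$.

Apply this with $u=2$ to the full sum, and with $u=\log N$ to each of the at most $N^2$ sums of consecutive terms. By \eqref{mean}, for large $N$ the following event $E(c,p)$ has $\mathbb Q$-probability at least $1/2$: for all $\zeta\in\mathcal Z_N$ and all integers $m,m'$,
\begin{align}
|J(N)-\lambda\sqrt N\zeta^{(1)}(0)|&\le\tfrac72\lambda\sqrt N,\label{Ea}\\
|J(m)-J(m')|&\le(C_1\log N+8\lambda)|m-m'|^{1/2}.\label{Eb}
\end{align}
The likelihood ratio satisfies
\[
\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\prod\big(1+(\mathbb E_{\mathbb Q}\xi_{m,q})^2\big)\le\exp(64\cdot17^n\lambda^2).
\]
By the Cauchy--Schwarz inequality, $\mathbb P(E(c,p))\ge\pi_0$ for a constant $\pi_0>0$.

\emph{Step 2: one curve and all points.}
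Events $E(c,p)$ whose points are at mutual distance at least $17$, modulo $N^3$, involve disjoint sets of signs and are independent. Call $p$ \emph{bad} if $E(c,\cdot)$ fails on the whole segment $p+i\iota_1$, $0\le i\le N^\beta$.

Suppose more than $N^{1+2\beta}$ points are bad. A segment comes within distance $17$ of at most $CN^\beta$ others. For large $N$ we can therefore select $N$ bad points whose segments are at mutual distance at least $17$. Each segment contains at least $N^\beta/17$ points spaced $17$ apart. A union bound over the selections shows that this has probability at most
\begin{equation}\label{prob}
N^{3nN}\exp\Big(-\frac{\pi_0N^{1+\beta}}{17}\Big)\le\exp\Big(-\frac{\pi_0N^{1+\beta}}{34}\Big).
\end{equation}

\emph{Step 3: all curves.}
Let $q_m$ be a lattice point nearest to $c(m)$, and put
\[
\psi_m(x)=\int_m^{m+1}\chi(s)\,\psi(x+c(s)-q_m)\,ds .
\]
These functions are supported in $|x|\le3$, and their derivatives of each order are bounded independently of $c$. By (F1) with $a\ge2n/\beta$, they can be partitioned into $\exp(CN^{\beta/2})$ sets of diameter at most $1/N$. The sequence $(q_m)$ has at most $N^{3n}5^{nN}$ values modulo $N^3$. Classify curves by this value and by the sets containing their $\psi_m$. There are at most $\exp(CN^{1+\beta/2})$ classes. By \eqref{prob}, we can fix the signs so that one representative of each class has at most $N^{1+2\beta}$ bad points.

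Replacing $\zeta(s)$ by $\zeta(m)$ changes $J(m+1)-J(m)$ by at most $C_0N^{-1/2-\beta}$, and turns it into
\[
\sum_q\xi_{m,q}\,\psi_m(q_m+p+\zeta(m)-q).
\]
This sum has at most $7^n$ nonzero terms. Thus, for two curves of one class, the increments of $J$ over $h\le N$ steps differ by at most $ChN^{-1/2-\beta}\le CN^{-\beta}\sqrt h$.

For large $N$, \eqref{Ea} for the representative now gives \eqref{gooda} for the whole class. Likewise \eqref{Eb} gives \eqref{goodb}, where $|W|\le2$ handles fractions of a step. A point blocked for a curve is therefore bad for its representative.
\end{IEEEproof}

We next chain these blocks over infinitely many scales. In the application, $c$ will be the motion without uncertainty and $G$ the reaction of the feedback to a deviation from it. The chaining follows the idea of covering relations \cite{zg04}, carried out here by a fixed-point argument.

\begin{lemma}\label{lem.split}
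Let $0<\alpha<(n-1)/(2n)$. There is $C_2$, depending only on $n$ and $\alpha$, such that for every large $\Lambda$ there are $\tau\in(0,1/\Lambda]$, $R\in[\Lambda^{-C_2},1]$ and a continuous $w_\Lambda:\R^n\times[0,\tau]\to\R^n$ with the following properties.

i) The field $w_\Lambda$ vanishes at $t=0$ and $t=\tau$, and satisfies \eqref{class} with $1/\Lambda$ in place of $L$.

ii) Let $c:[0,\tau]\to\R^n$ be any $\Lambda$-Lipschitz curve. Let $G$ be any continuous map from the continuous paths starting at zero to $L^\infty$, with $\|G[y](t)\|\le\Lambda\|y\|_t$. Then
\begin{equation}\label{yeq}
\dot y=G[y](t)+w_\Lambda(c(t)+y,t),\qquad y(0)=0,
\end{equation}
has two solutions with
\[
\|y_\pm\|_\tau\le3\sqrt n\,R,\qquad\|y_+(\tau)-y_-(\tau)\|\ge R .
\]
\end{lemma}

\begin{IEEEproof}
Choose $\nu$ with $\max(1/2,2n\alpha)<\nu<n-1$, and then $\beta\in(0,1/4)$ so small that
\begin{equation}\label{expo}
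n\alpha<\nu(\tfrac12-2\beta),\qquad \nu(1+5n\beta)<n-1 .
\end{equation}
In particular $5\beta\nu<1$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$. They are uniform in $\Lambda$, $c$, $G$ and all later choices.

\emph{Step 1: the field.}
For $j\ge j_0$, put
\begin{gather*}
\eta_j=j^{-n},\qquad N_j=\lceil j^\nu\rceil,\qquad\sigma_j=N_j^{2\beta}\eta_j,\\
\Delta_j=N_j\eta_j/\Lambda,\qquad t_j=\sum_{i\ge j}\Delta_i,\qquad\tau=t_{j_0}.
\end{gather*}
The series converges since $\nu<n-1$. \emph{Round $j$} is the interval $I_j=[t_{j+1},t_j]$, with local time $s=\Lambda(t-t_{j+1})/\eta_j\in[0,N_j]$. The rounds occur in decreasing order of $j$.

Number the coordinates modulo $n$. Round $j$ will move coordinate $j$ by an amount governed by coordinate $j+1$, which was moved in the preceding round. Let $W_j$ be given by Lemma~\ref{lem.block} with $N=N_j$, with coordinate $j+1$ in the role of the first. Let $S_j$ be the diagonal matrix that divides coordinate $j+1$ by $\eta_j$ and all other coordinates by $N_j^{5\beta}\eta_j$. On $I_j$, define
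\[
w_\Lambda(x,t)=a_jW_j(S_jx,s)\,\iota_j,\qquad a_j=\Lambda N_j^{2\beta-1/2}/\lambda,
\]
and set $w_\Lambda(\cdot,0)=0$.

This field vanishes at each $t_j$, and $a_j\to0$, so it is continuous. On $I_j$, its size and its H\"older constant are $O(a_j\eta_j^{-\alpha})=O(\Lambda j^{n\alpha-\nu(1/2-2\beta)})$. By \eqref{expo}, taking $j_0=\lceil\Lambda^{C}\rceil$ with a large fixed $C$ gives i) and $\tau\le1/\Lambda$ for large $\Lambda$. Put $R=j_0^{1-n}$.

\emph{Step 2: avoiding the blocked points.}
In local time, $S_jc$ is $1$-Lipschitz on round $j$. Good and blocked points of that round refer to this curve. For $\omega\in[-2,2]^n$, put $g_j=j^{1-n}\omega$, and let $\bar p_j$ be a lattice point nearest to $S_jg_j$.

The possible points $\bar p_j$ satisfy $|\bar p_j|\le2j+1<N_j^3/2$, so they are distinct modulo $N_j^3$. Each arises from a set of $\omega$ of volume at most $N_j^{5(n-1)\beta}j^{-n}$. Hence the $\omega$ for which some $\bar p_j$ is blocked have total volume at most
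\[
\sum_{j\ge j_0}N_j^{1+5n\beta}j^{-n}.
\]
By \eqref{expo}, this is less than $1$ for large $j_0$. There are therefore $\omega_+$ and $\omega_-$, with $\omega_+^{(1)}\ge1$ and $\omega_-^{(1)}\le-1$, for which no $\bar p_j$ is blocked. Fix either one, and choose good points $p_j=\bar p_j+i_j\iota_{j+1}$ with $0\le i_j\le N_j^\beta$.

\emph{Step 3: a convex set of paths.}
For a path $y$, let $\zeta_j=S_jy-p_j$ on round $j$, as a function of local time, and let $\kappa_j=\zeta_j^{(j+1)}(0)$. Let $\mathcal Y$ consist of the continuous paths with $y(0)=0$, with $\zeta_j\in\mathcal Z_{N_j}$ for all $j\ge j_0$, and with $y^{(j_0)}(\tau)=g_{j_0}^{(j_0)}$. For $y\in\mathcal Y$ and $t\in I_j$,
\begin{equation}\label{near}
y(t)=g_j+O(N_j^{5\beta}\eta_j)=g_j+o(j^{1-n}).
\end{equation}
The set $\mathcal Y$ is convex. By \eqref{test}, \eqref{near} and the Arzel\`a--Ascoli theorem, it is compact. By \eqref{near}, it suffices to find a solution of \eqref{yeq} in $\mathcal Y$, since the choices $\omega_\pm$ then give the required $y_\pm$.

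Call $y^{(j)}(t_j)$, $j\ge j_0$, the \emph{end values} of $y$. The one with $j=j_0$ is prescribed. The others are determined by the offsets $\kappa_j$, through
\begin{equation}\label{pin}
y^{(j+1)}(t_{j+1})=\eta_j\big(p_j^{(j+1)}+\kappa_j\big).
\end{equation}
Note that $g_{j+1}-g_j=O(\eta_j)$. So, for any offsets in $[-5,5]$,
\begin{equation}\label{pinsize}
y^{(i)}(t_i)=g_j^{(i)}+o(\sigma_j),\qquad j\le i\le j+n .
\end{equation}

For $y\in\mathcal Y$, let $F(t)$ be the integral over $[0,t]$ of the right-hand side of \eqref{yeq}. By \eqref{near}, $G[y]=O(\Lambda j^{1-n})$ on $I_j$. Since $N_jj^{1-n}\to0$,
\begin{equation}\label{Gsmall}
\Big\|\int_t^{t'}G[y]\Big\|\le o(\eta_j)\frac{|t-t'|}{\Delta_j},\qquad t,t'\in I_j .
\end{equation}
The contribution of $w_\Lambda$ to $F(t)-F(t_{j+1})$ on round $j$ is
\begin{equation}\label{wpart}
\frac{\sigma_j}{\lambda\sqrt{N_j}}\,J(s)\,\iota_j,
\end{equation}
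where $J$ is formed from $W_j$, $S_jc$, $p_j$ and $\zeta_j$. Among the rounds in $[t_{j+n},t_j]$, only round $j$ moves coordinate $j$. Thus \eqref{gooda} and \eqref{Gsmall} give
\begin{equation}\label{cover}
\big|F^{(j)}(t_j)-F^{(j)}(t_{j+n})-\sigma_j\kappa_j\big|\le(4+o(1))\sigma_j .
\end{equation}

\emph{Step 4: the fixed point.}
Define defects and new offsets by
\begin{align*}
\mu_j&=(F-y)^{(j)}(t_j)-(F-y)^{(j)}(t_{j+n}),\\
\tilde\kappa_j&=\kappa_j-\mu_j/\sigma_j .
\end{align*}
By \eqref{pinsize} and \eqref{cover}, $|\tilde\kappa_j|\le5$. Define a path $\tilde y$ on $(0,\tau]$ by two requirements. Its end values are the prescribed one and those given by \eqref{pin} with $\tilde\kappa_j$. Each $\tilde y^{(i)}-F^{(i)}$ is continuous, affine on the rounds $j\equiv i\pmod n$, and constant on all other rounds. These requirements determine $\tilde y$. By \eqref{pinsize} and \eqref{cover}, the affine term changes by $O(\sigma_j)$ over round $j$.

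We check that $\tilde\zeta_j=S_j\tilde y-p_j$ lies in $\mathcal Z_{N_j}$. At $s=0$, its coordinate $j+1$ equals $\tilde\kappa_j$. By \eqref{Gsmall}, every other coordinate of $\tilde y(t_{j+1})$ is within $o(\eta_j)$ of its latest end value. By \eqref{pinsize}, the corresponding coordinate of $\tilde\zeta_j(0)$ has size at most $1/2+o(1)$.

For the increments, put $x=|s-s'|/N_j\le1$. After multiplication by $S_j$, the term \eqref{Gsmall} contributes $o(1)x$. The other two terms act only on coordinate $j$, which is divided by $N_j^{5\beta}\eta_j$ because $n\ge2$. The affine term contributes $O(N_j^{-3\beta})x$. By \eqref{goodb}, the term \eqref{wpart} contributes at most $\lambda^{-1}N_j^{-\beta}x^{1/2+\beta}$. The sum is at most $x^{1/2+\beta}$ for large $j_0$.

Hence $\tilde y$ satisfies \eqref{near}, extends continuously by $\tilde y(0)=0$, and belongs to $\mathcal Y$. The same construction with $F=0$ and all $\tilde\kappa_j=0$ shows that $\mathcal Y$ is nonempty. The restriction of $\tilde y$ to each $[t_j,\tau]$ depends continuously on $y$, and \eqref{near} controls the rest. So $y\mapsto\tilde y$ is continuous, and Schauder's theorem gives a fixed point.

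At the fixed point, $\tilde\kappa_j=\kappa_j$, so all $\mu_j$ vanish. The affine pieces of $y-F$ then have zero slope. Thus $y-F$ is constant on $(0,\tau]$, and it is zero by continuity at $t=0$. This is \eqref{yeq}.
\end{IEEEproof}

\begin{remark}{\it
The exponent comes from two competing requirements. With an $\alpha$-H\"older field, a round at scale $j^{-n}$ needs about $j^{2n\alpha}$ steps to amplify an offset. An input can block about as many points as there are steps, out of about $j^n$ available ones. The blocked fractions are summable when $2n\alpha<n-1$.
}\end{remark}

\section{Iterative Learning Control With Bounded Gain}

\subsection{A lower bound for all learning laws}

Lemma~\ref{lem.split} gives a separation that is only polynomially small in $\Lambda$. A short period of linear instability now enlarges it.

\begin{theorem}\label{thm.lower}
Let $n\ge2$ and $0<\alpha<(n-1)/(2n)$. There are $w\in\mathcal W_\alpha$ and $c_0>0$ such that, for all $K,M\ge0$, every controller of gain $K$ and amplitude $M$ has a closed-loop solution of \eqref{model} with
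\begin{equation}\label{lower}
\|e\|_T\ge c_0\,(1+K+M)^{-1/(1-\alpha)} .
\end{equation}
Consequently, every learning law of gain $K$ and amplitude $M$, even one that knows $w$, admits a sequence of solutions satisfying \eqref{lower} in every trial.
\end{theorem}

\begin{IEEEproof}
For large $\Lambda$, take $\tau$, $R$ and $w_\Lambda$ from Lemma~\ref{lem.split}, and put
\[
B=100\sqrt n\,\Lambda,\qquad r=\tfrac12(L/B)^{1/(1-\alpha)}<\tfrac12 .
\]
An \emph{episode} consists of $w_\Lambda$ followed by the field $h(t)\sat_r(x)$. Here $h$ rises linearly from $0$ to $B$ in time $1/B$, stays at $B$ for time $\Lambda^{-1}\log(2/R)$, and returns linearly to $0$ in time $1/B$. This second field has H\"older constant at most $B(2r)^{1-\alpha}=L$. Its size is at most $Br$, which tends to zero as $\Lambda\to\infty$.

An episode lasts $O(\Lambda^{-1}\log\Lambda)$. For large $i_0$, the episodes with $\Lambda=2^i$, $i\ge i_0$, therefore fit one after another into $[0,T]$. Set $w=0$ at all remaining times. The episodes vanish at their ends and their sizes tend to zero, so $w\in\mathcal W_\alpha$.

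Given a controller $U$, choose the least $\Lambda=2^i$, $i\ge i_0$, with
\[
\Lambda\ge K+M+\|A\|\big(1+(M+L)T\big).
\]
Then $\Lambda\le C(1+K+M)$, with $C$ independent of $K$ and $M$. Take any closed-loop solution up to the start of this episode. Continue it by $\dot c=Ac+U[c]$; the continuation is $\Lambda$-Lipschitz. For paths $y$ that vanish before the episode, put
\[
G[y]=Ay+U[c+y]-U[c].
\]
After a shift of time, Lemma~\ref{lem.split} applies. It gives two closed-loop solutions $e_\pm=c+y_\pm$, which we extend to $[0,T]$.

Suppose that both satisfy $\|e_\pm\|_T\le r$. Let $\varrho(t)=\|e_+(t)-e_-(t)\|$ and $\bar\varrho(t)=\|e_+-e_-\|_t$. When $h$ starts to rise, $\varrho\ge R$ and $\bar\varrho\le6\sqrt nR$. For the rest of the episode $\sat_r(e_\pm)=e_\pm$, so
\[
|\dot\varrho-h\varrho|\le\Lambda\bar\varrho\qquad\text{almost everywhere}.
\]
During the rise, $\bar\varrho$ grows by a factor at most $\exp(2)<8$, and $\varrho$ decreases by at most $48\sqrt nR\Lambda/B<R/2$. At the end of the rise, $\varrho\ge R/2$ and $\bar\varrho\le96\sqrt n\,\varrho$.

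While $h=B$, the inequality $\bar\varrho\le99\sqrt n\,\varrho$ implies $\dot\varrho\ge\Lambda\varrho$. As long as $\varrho$ increases, $\bar\varrho\le96\sqrt n\,\varrho$ persists. By continuity, $\dot\varrho\ge\Lambda\varrho$ throughout this period. At its end $\varrho\ge1>2r$, a contradiction. Hence one of the two solutions has $\|e\|_T>r$, which gives \eqref{lower}. Such a solution can be selected in each trial.
\end{IEEEproof}

\begin{remark}{\it
For $A=0$, the proof does not use the initial value. It gives one $w\in\mathcal W_\alpha$ such that $\dot x=u(t)+w(x,t)$ has more than one solution on $[0,T]$ for every $x(0)$ and every bounded measurable $u$. In the plane this requires $\alpha<1/4$, whereas \cite{hr26} reaches $\alpha<1/2$ for an input fixed independently of the field.
}\end{remark}

\begin{remark}{\it
The bound also has a form with unique solutions. Given $\delta>0$, mollify $w$ in $x$ to obtain $w_\delta\in\mathcal W_\alpha$, smooth and Lipschitz in $x$, with $\|w-w_\delta\|\le\delta$. A solution in Theorem~\ref{thm.lower} is then the unique solution for $w_\delta$ under the additive disturbance $(w-w_\delta)(e(t),t)$. Thus, on this plant, every controller suffers the error \eqref{lower} under some disturbance of size at most $\delta$, and $c_0$ does not depend on $\delta$.
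}\end{remark}

\begin{remark}{\it
The condition $n\ge2$ is necessary. For $n=1$, solutions from one point under different constant inputs are strictly ordered. Their sets of final values are disjoint intervals, so all but countably many are single points. On each cell of a fine partition of $[0,T]$, choose such an input, of size between $L$ and $2L$ and directed toward the origin. For a known plant, this feedforward input makes all solutions as small as desired.
}\end{remark}

\subsection{Robust ILC with a dead zone}

To show that the order in \eqref{lower} is attained, we add a dead zone, a device used for instance in \cite{sun18}, to the design and energy argument of \cite{sun23}. Let $b>0$ be the required bound on the error, and let $0<r\le b/2$. Put
\[
V(e)=\big(\max\{\|e\|-r,0\}\big)^2,\qquad f(V)=\frac{b_VV}{b_V-V},
\]
with $b_V=b^2/4$. Let $z(e)$ be the gradient of $f(V(e))$. With $\gamma>0$ and $\theta_{-1}=0$, apply
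\begin{align}
u_k&=-\theta_k-L\max\{\|e_k\|,r\}^{\alpha-1}e_k,\label{dz1}\\
\theta_k(t)&=\sat_L\big(\theta_{k-1}(t)+\gamma z(e_k(t))\big).\label{dz2}
\end{align}

\begin{theorem}\label{thm.upper}
Let $n\ge1$, $0<\alpha<1$ and $w\in\mathcal W_\alpha$. Under \eqref{dz1}--\eqref{dz2}, all solutions exist on $[0,T]$, satisfy $\|e_k\|_T<b$, and obey $\limsup_k\|e_k\|_T\le r$. The law can be realized with amplitude $L(1+b^\alpha)$ and gain $Lr^{\alpha-1}+C_3$, where $C_3$ depends only on $L,T,b,\gamma$.
\end{theorem}

\begin{IEEEproof}
Write $\tilde\theta_k=w(0,\cdot)-\theta_k$, $V_k=V(e_k)$ and $z_k=z(e_k)$. The vector $z_k$ is a nonnegative multiple of $e_k$, and it vanishes for $\|e_k\|\le r$. Outside this ball, the last term of \eqref{dz1} dominates $w(e_k,t)-w(0,t)$. Hence $\frac{d}{dt}f(V_k)\le z_k^T\tilde\theta_k$. Since $\|w(0,t)\|\le L$, the projection inequality gives
\[
\gamma z_k^T\tilde\theta_k\le(\theta_k-\theta_{k-1})^T\tilde\theta_k\le\tfrac12\big(\|\tilde\theta_{k-1}\|^2-\|\tilde\theta_k\|^2\big).
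\]
Integrating and summing, on the interval of existence,
\begin{equation}\label{energy}
\sum_{i=0}^kf(V_i(t))\le E_0:=\frac{L^2T}{2\gamma}.
\end{equation}
Let $V_*=f^{-1}(E_0+1)<b_V$. By induction on $k$, every solution exists on $[0,T]$ and stays in the interior of the ball of radius $r+\sqrt{V_*}<b$.

On this ball, the last term of \eqref{dz1} has Lipschitz constant $Lr^{\alpha-1}$. The field $z$ is radial, with magnitude $2sf'(s^2)$ at $s=\sqrt V\le\sqrt{V_*}$, so its Lipschitz constant is bounded independently of $r$. Projecting the measured error onto the ball changes no solution, and gives the stated gain and amplitude.

Since $f(V)\ge V$, \eqref{energy} gives $V_k(t)\to0$ for each $t$. The $V_k$ are uniformly Lipschitz, so the convergence is uniform.
\end{IEEEproof}

\begin{remark}{\it
Let $\alpha<(n-1)/(2n)$, and fix $M\ge L(1+b^\alpha)$. By Theorems~\ref{thm.lower} and~\ref{thm.upper}, the least worst-case value of $\limsup_k\|e_k\|_T$ over all learning laws is of exact order $K^{-1/(1-\alpha)}$ as $K\to\infty$. Learning $w(0,t)$ and dominating the remainder is therefore optimal up to a constant factor, even against a design with a perfect model. Theorem~\ref{thm.upper} uses the H\"older bound only at the origin. The same order thus holds when only the remainder bound $\rho=L\|e\|^\alpha$ is imposed in its place, as in \cite{sun23}.
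}\end{remark}

\begin{remark}{\it
The smoothed action of \cite{sun23} has gain of order $\epsilon^{-(1-\alpha)/(1+\alpha)}$. The radius of order $\sqrt\epsilon$ derived there for model II corresponds to $K^{-(1+\alpha)/(2-2\alpha)}$, which is larger than the optimum. We do not rely on that estimate. It uses \cite[Lemma 2]{sun23}, which fails for $r_k=1,2,1,2,\dots$, $d_k=2$ and $s_k=r_{k-1}-r_k+2$.
}\end{remark}

\section{Exact ILC With Dither}

We now show that the obstruction disappears for $1/2<\alpha<1$. Choose $H\in(1,2)$ with $\alpha>1-1/(2H)$. Let $d(t)$ be an $n$-dimensional fractional Brownian motion of Hurst index $H-1$, conditioned on the event $\|d\|_T\le L$, which has positive probability. The next lemma is a special case of a theorem of Galeati and Gerencs\'er.

\begin{lemma}\label{lem.gg}
Let $F(x,t)$ and $\tilde F(x,t)$ be deterministic and measurable, with sizes and $\alpha$-H\"older constants in $x$ at most $D$. Almost surely, $\dot x=F(x,t)+d(t)$, $x(0)=0$, has exactly one solution $x$. If $\tilde x$ is the solution for $\tilde F$, then for every $m\ge1$,
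\[
\mathbb E\|x-\tilde x\|_T^m\le C\sup\|F-\tilde F\|^m,
\]
where $C$ depends only on $m,n,\alpha,H,T,L,D$.
\end{lemma}

\begin{IEEEproof}
Without the conditioning, this is path-by-path uniqueness and stability from \cite[Theorems 1.4 and 3.2]{gg25}, with time exponent $q=2$ and noise $\int_0^td$ of index $H$. Conditioning preserves null sets and multiplies the moment bound by a constant.
\end{IEEEproof}

Put $L_1=(6\sqrt n+2)L$. The feedback is the saturated gradient of a fractional BLF,
\[
\varphi(e)=\sat_{L_1}\Big(\frac{2b^4e}{(b^2-\|e\|^2)^2}\Big),\qquad\|e\|<b,
\]
extended by $L_1e/\|e\|$ for $\|e\|\ge b$. It is globally Lipschitz. Draw $d$ once, and apply
\begin{equation}\label{dither}
u_k=v_k(t)+d(t)-\varphi(e_k).
\end{equation}
The feedforward term $v_k$ will imitate sampled feedback laws of increasing gain. It moves in steps so small that an accuracy, once reached, is eventually never lost.

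Let $S=\|A\|b+2L_1$. At level $i\ge0$, divide $[0,T]$ into $2^i$ equal cells, and put $r_i=2^{-i}ST$. Let $[t]_i$ be the left end of the cell containing $t$. Define
\[
\Psi_i[e](t)=-6L\,\sat_1\big(e([t]_i)/r_i\big),
\]
so that $\Psi_0[e]=0$ when $e(0)=0$. Put $\vartheta=L/(2\sqrt n)$, $P=\lceil24\sqrt n\rceil$, and
\[
\Psi_{i,p}=(1-p/P)\Psi_{i-1}+(p/P)\Psi_i .
\]
The step sizes are $\varepsilon_i=2^{-l_i}\vartheta$, with increasing positive integers $l_i$ to be chosen.

Start with $v=0$, and go through the phases $(i,p)$, $i\ge1$, $1\le p\le P$, in lexicographic order. After each trial of phase $(i,p)$, compute the \emph{mismatch} $\Psi_{i,p}[e_k]-v_k$, which is constant on the cells of level $i$. If all its entries have size at most $\vartheta$, keep $v$ and go to the next phase. Otherwise take the \emph{last} cell containing a larger entry, and move one such entry of $v$ by $\varepsilon_i$ toward its target in $\Psi_{i,p}[e_k]$.

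\begin{theorem}\label{thm.exact}
Let $n\ge1$, $1/2<\alpha<1$ and $b>0$. The above law has amplitude $2L_1$, its gain is the Lipschitz constant of $\varphi$, and $\|e_k\|_T<b$ in every trial for every $w\in\mathcal W_\alpha$. The step sizes can be chosen independently of $w$ so that, for each $w\in\mathcal W_\alpha$, almost surely every trial has a unique solution and $\|e_k\|_T\to0$.
\end{theorem}

\begin{IEEEproof}
\emph{Constraint and uniqueness.}
A move never passes its target, so all entries of $v$ stay in $[-6L,6L]$. Hence $\|u_k\|\le2L_1$ and $\|v+d+w\|\le L_1$. There is $b'<b$ such that $\varphi(e)=L_1e/\|e\|$ for $\|e\|\ge b'$. Therefore $\|e_k\|_T\le b'$ and $\|\dot e_k\|\le S$.

The same bounds hold if $Ae$ is replaced by $A\sat_b(e)$, so this replacement changes no solution. Lemma~\ref{lem.gg} then applies, with $D$ independent of $v$ and $w$. At level $i$, $v$ belongs to the finite set $\mathcal V_i$ of functions that are constant on the cells and have entries in $\varepsilon_i\Z\cap[-6L,6L]$. Almost surely, the solution $e^v$ is unique for every $v\in\bigcup_i\mathcal V_i$. We work on this event. Since partial solutions extend, $e^v$ on $[0,t]$ depends only on $v$ on $[0,t]$. So the target on a cell depends only on the values of $v$ on earlier cells.

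\emph{Every phase ends.}
Otherwise, take the first cell that is changed infinitely often. The earlier cells are eventually fixed, and then so is its target. Each further move on this cell reduces the sum of the absolute entries of its mismatch by $\varepsilon_i$. This cannot continue forever.

\emph{Choice of the steps.}
Let $\Omega_i$ be the event that
\[
\|e^v-e^{v'}\|_T\le\vartheta r_i/(6L)
\]
for all $v,v'\in\mathcal V_i$ that differ by $\varepsilon_i$ in a single entry. There are $O(\varepsilon_i^{-n2^i})$ such pairs. By Lemma~\ref{lem.gg} with $m=n2^i+1$ and Markov's inequality, each pair fails with probability $O(\varepsilon_i^{m})$. The constants depend on $i$, but not on $\varepsilon_i$ or $w$. Choose $\varepsilon_i$ so that $\Omega_i$ fails with probability at most $2^{-i}$. By the Borel--Cantelli lemma, almost surely $\Omega_i$ holds for all large $i$.

\emph{The mismatch stays small.}
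On $\Omega_i$, all entries of the mismatch have size at most $2\vartheta$ throughout level $i$. This holds at the start of a phase, because the previous mismatch was at most $\vartheta$ and the target changes by at most $12L/P\le\vartheta$. A move leaves the mismatch on earlier cells unchanged, and reduces it on its own cell. On later cells the entries had size at most $\vartheta$ before the move. They change by at most $\vartheta$, since $\Psi_{i,p}$ is $(6L/r_i)$-Lipschitz.

\emph{Accuracy.}
In every trial of such a level, $\|v_k-\Psi_{i,p}[e_k]\|\le2\sqrt n\,\vartheta=L$. Suppose $\|e_k(t)\|\ge3r_{i-1}$. The two samples used by $\Psi_{i,p}$ lie within $r_{i-1}$ of $e_k(t)$. Both saturations are therefore active, and each sample makes with $e_k(t)$ an angle of cosine at least $1/2$. The target has radial component at most $-3L$. The mismatch, the dither and $w$ each contribute at most $L$, and $Ae_k-\varphi(e_k)$ has nonpositive radial component. Thus $\|e_k\|$ does not increase there, and
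\[
\|e_k\|_T\le3r_{i-1}.
\]
Since every phase ends, $i\to\infty$ as $k\to\infty$. This proves the convergence.
\end{IEEEproof}

\begin{remark}{\it
The feedback $\varphi$ serves only the constraint. Without it, $\|e_k\|_T\le L_1T$, and the same proof with $b=L_1T$ gives almost sure convergence with gain $K=0$. Theorem~\ref{thm.exact} is a feasibility result. It needs the H\"older bound at all states and exact repetition of the plant, and it gives no useful rate.
}\end{remark}

\section{Conclusion}

For fully actuated models with bounded inputs and $\alpha<(n-1)/(2n)$, a worst-case residual error is unavoidable at finite gain, whatever the learning law. At a fixed, sufficiently large amplitude, its least order is $K^{-1/(1-\alpha)}$, and a dead-zone fractional barrier design attains it. For $\alpha>1/2$, dither and learning give almost sure exact convergence at fixed gain. Every $\alpha<1/2$ falls under the lower bound once $n>1/(1-2\alpha)$, so the exponent $1/2$ cannot be lowered uniformly in the dimension. Exact learning for $(n-1)/(2n)\le\alpha\le1/2$ in a fixed dimension, and the corresponding questions for underactuated models, remain open.

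\end{document}
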